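# Regular LDPC Codes over Large Galois Fields Approach Shannon's Limit under Belief Propagation for a Suitable Choice of Nonzero Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the belief propagation (BP) threshold of a regular low-density parity check code over $GF(2^b)$ can be raised by changing only the distribution of its nonzero elements. Fix any column and row weights $2\le C<K$ and any $\varepsilon>0$. We give a distribution for which density evolution converges to perfect decoding on every binary-input memoryless symmetric channel of capacity at least $1-C/K+\varepsilon$. This holds for all sufficiently large $b$, and for all but an exponentially small fraction of the irreducible polynomials that define the field. The graph is the usual random regular one, and the nonzero elements are independent and identically distributed. They couple the bit positions within a symbol, and reduction modulo the irreducible polynomial starts a decoding wave at no cost in rate. The fields required are far too large for practical use.

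---

A code of rate $R$ can give reliable communication only if $R$ does not exceed the channel capacity [1]. For the binary symmetric channel (BSC), this restricts the flip rate to $p\le p_c$, where

$$H_2(p_c)=1-R \tag{1}$$

and $H_2$ is the binary entropy. Gallager's regular low-density parity check (LDPC) codes [2] have $C$ nonzero elements per column, $K$ per row, and design rate $R=1-C/K$. Under belief propagation (BP) they are decoded up to a threshold $p_s$ below $p_c$.

Davey and MacKay [3] improved on binary codes by working over $GF(q)$, $q=2^b$. Nakamura, Kabashima and Saad [4] isolated the effect of the alphabet in a replica study of regular codes. For $q=2,4,8$ they found that the BP threshold rises with $q$ when $C=2$ and generally falls when $C\ge3$. At $q=8$ and $R=1/2$, their thresholds for $C=2,\dots,6$ lie between $0.050$ and $0.088$, against $p_c\simeq0.110$. Their ensemble has one more ingredient: the distribution of the nonzero elements, or *labels*, which they choose to maximise the syndrome entropy. Here we ask how high the threshold can be when this distribution is left free. As $q$ grows, the answer is Shannon's limit, for every $C$ and $K$.

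Earlier results on large alphabets point the other way. On the erasure channel the threshold is not monotone in the alphabet size [5]. For random matrix labels and noise confined to a known subspace, Tazoe, Kasai and Sakaniwa [6] showed that the tolerable noise entropy tends to $1/(K-1)$, short of the Shannon value $C/K$. Label distributions have been optimised for small fields on the erasure channel [7], and for a channel with partial erasures [8].

The known ways of reaching capacity with BP on general channels change the graph. One is spatial coupling [9], which works at fixed degrees for MacKay–Neal codes [10] and has been analysed for non-binary codes [6,11,12]. The other is irregularity: Mergen recently proved that uncoupled binary ensembles achieve capacity universally (see [13]). Kudekar and Urbanke [13] showed that the degrees of such universal ensembles must grow exponentially in the inverse gap, and that regular checks are excluded already on the BSC. Our graph remains regular and uncoupled, with fixed degrees as small as $(2,3)$.

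We first describe the field and the channel. As in [4], a string of $b$ bits is read as a polynomial of degree below $b$ in $GF(2)[x]$. Products are reduced modulo an irreducible polynomial $f$ of degree $b$. Write $|\cdot|$ for Hamming weight. We call $f$ *dense* if

$$|cf|\ge b/4\qquad\text{for every nonzero } c\in GF(2)[x] \text{ with } \deg c\le b/20. \tag{2}$$

The pair $(c,cf)$ determines $f$, so at most $2^{b/20+1}2^{(21b/20+1)H_2(1/4)}=O(2^{0.91b})$ polynomials violate (2). For large $b$ there are at least $2^b/(2b)$ irreducible polynomials of degree $b$. All but an exponentially small fraction of them are therefore dense.

A binary-input memoryless symmetric (BMS) channel is equivalent to a BSC whose flip rate $p\in[0,1/2]$ is drawn independently for each bit and revealed to the receiver [14]. Its capacity is $1-\mathbb E H_2(p)$. The Gaussian and erasure channels are examples.

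We next describe the code and its decoding. The parity check matrix $A$ is supported on a random $(C,K)$-regular graph, with independent labels $A_{\mu v}$ on the edges. The receiver infers the noise symbols $\zeta_v$ from the flip rates and the syndrome $J_\mu=\sum_vA_{\mu v}\zeta_v \bmod f$.

For long codes, BP is described by the infinite tree $\mathcal T$ in which each variable has $C-1$ child checks and each check has $K-1$ child variables [14]. Depth is counted in generations of variables. After $n$ iterations, a message is distributed as the posterior of the root symbol given the labels, flip rates and syndromes down to depth $n$. By martingale convergence, its error probability tends to the error probability $P_e$ of the maximum a posteriori (MAP) estimate based on all of $\mathcal T$. We say that *BP succeeds* if $P_e=0$. In the language of [4], the iteration then converges to the ferromagnetic solution.

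Our labels depend on an integer $W$. Put

$$w=\left\lfloor\frac{\ln b}{4K\ln(1/R)}\right\rfloor,\qquad N=w^5,$$

and draw each label as

$$A_{\mu v}=x^{sN}u(x),\qquad u(x)=1+u_1x+\dots+u_{w-1}x^{w-1}+x^w . \tag{3}$$

The *shift* $s$ is uniform on $\{0,\dots,W-1\}$, and $u_1,\dots,u_{w-1}$ are independent fair bits. The degree of a label is thus only polylogarithmic in $b$.

**Theorem.** *Let $2\le C<K$ and $0<\varepsilon<C/K$. There are $W$ and $b_0$ such that, for every $b\ge b_0$ and every dense irreducible $f$ of degree $b$, BP succeeds for the $(C,K)$-regular ensemble with labels (3) on every BMS channel of capacity at least $R+\varepsilon$.*

Letting $\varepsilon$ decrease sufficiently slowly with $b$ gives one sequence of ensembles that eventually succeeds on each BMS channel of capacity above $R$. On the BSC, Shannon's converse then gives $p_s\to p_c$.

The proof has four parts. Lemma 1 shows that the receiver can undo the reduction modulo $f$. The bits of the symbols then form a terminated, spatially coupled chain. Lemmas 2 and 3 show that a decoding front can advance along this chain. Lemma 4 prevents errors from accumulating behind the front. A last argument turns a small error probability into zero.

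Several ideas are borrowed. Reading a polynomial parity check matrix as a convolutional code is standard [15], and other ways of starting a wave without termination were studied in [16]. The recursion (6) below appears in [6]. We analyse it by the potential method of [17]. Lemma 3 is in the spirit of Shulman and Feder's treatment of time-invariant convolutional codes [18].

Throughout, $h=C/K-\varepsilon$, and $\gamma$ is a fixed rational number with $h<\gamma<C/K$. Lemma 2 will fix $W$. We take $b$ large in terms of $C,K,\varepsilon$, and all estimates are uniform in $f$ and in the channel. Since MAP estimation on $\mathcal T$ is optimal, we may bound its error using any decoder we like.

Averaged over the flip rates, the noise bits are independent with mean $\bar p=\mathbb Ep$. Since $H_2(p)\ge2p$, we have $1-2\bar p\ge R$. For a noise vector $z$ and a fixed vector $d$, the Chernoff bound gives

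$$\Pr\big(|z+d|\le|z|\big)\le B^{|d|},\qquad B=\sqrt{1-R^2}<1. \tag{4}$$

We begin with the reduction. Let $Y_\mu=\sum_vA_{\mu v}\zeta_v$, computed in $GF(2)[x]$ without reducing.

**Lemma 1.** *$Y_\mu$ can be recovered from $J_\mu$ with error probability at most $b^{-3}$.*

*Proof.* We have $Y_\mu=J_\mu+cf$ for some $c$ of degree below $WN\le b/20$. Choose a polynomial of this form with least weight. An error requires a nonzero $c$ of degree below $WN$ for which

$$\sum_{t\in\operatorname{supp}(cf)}(-1)^{Y_\mu(t)}\le0 ,$$

where $Y_\mu(t)$ is the coefficient of $x^t$.

Fix the labels and $c$. Each coefficient is a sum of at most $K(w+1)$ independent noise bits. By (2), the left side has mean at least $bR^{K(w+1)}/4$. Changing one of the $Kb$ noise bits changes it by at most $2(w+1)$.

McDiarmid's inequality [19] bounds the probability of a downward deviation $a$ by $\exp(-2a^2/\sum_i c_i^2)$ when independent input $i$ can change a function by at most $c_i$. Here it gives

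$$\exp\left(-\frac{bR^{2K(w+1)}}{32K(w+1)^2}\right).$$

Since $R^{2Kw}\ge b^{-1/2}$ and $WN=O(\ln^5b)$, a union bound over the $2^{WN}$ choices of $c$ completes the proof. ∎

To remove end effects, extend each $\zeta_v$ to a sequence indexed by $\mathbb Z$. The positions outside $[0,b)$ are filled with independent channel noise, which is revealed to the receiver. This does not change $P_e$.

Give the root the offset $o=0$. If $v'$ is a child of $v$, and the edges joining $v$ and $v'$ to their common check have shifts $s$ and $s'$, set $o_{v'}=o_v+s-s'$. Define $z_v(t)=\zeta_v(t+o_vN)$. Then $Y_\mu$ and the revealed bits determine the whole sequence

$$y_\mu=\sum_{v}u_{\mu v}z_v , \tag{5}$$

where the sum is over the neighbours of $\mu$ and products are convolutions. Lemmas 3 and 4 assume that the true $y_\mu$ are supplied. Substituting the estimates of Lemma 1 adds at most $b^{-3}$ per check to an error probability.

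Call the interval $[kN,(k+1)N)$ *segment* $k$. Let $e(k)$ be the MAP error probability for segment $k$ of the root. Then $e(k)=0$ unless the segment meets $[0,b)$. The subtree below a variable $v$ is a copy of $\mathcal T$. We call a MAP estimate based on this subtree a *hint*. Given the shifts on the path to $v$, the hint for segment $k$ of $z_v$ is wrong with probability $e(k+o_v)$.

We now consider an idealised balance of information, in which a variable needs $\gamma$ units and a check provides one. Variables send residual needs $r$ to their parents, and checks send supplies $m$:

$$m=\Big(1-\sum_{i=1}^{K-1}r_i\Big)_+,\qquad r=\Big(\gamma-\sum_{i=1}^{C-1}m_i\Big)_+ , \tag{6}$$

where $a_+=\max(a,0)$. Given an integer $D$, a variable $v$ at depth $i$ has *height* $D+o_v+i$. It is *pinned* if its height is at most zero, and it then sends $r=0$. In the recursion *truncated at depth $n$*, unpinned variables at depth $n$ send $\gamma$. The only randomness here comes from the shifts.

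**Lemma 2.** *There is $W=W(C,K,\gamma)$ such that, for every $D$, the probability that the root sends $r=0$ tends to one as $n\to\infty$.*

*Proof.* Since $\gamma$ is rational, all messages lie in a fixed finite grid. Let $U$ and $V$ be the maps on distributions induced by the first and second rules in (6) with independent inputs. Both reverse stochastic order. For independent $r,r_i\sim\pi$ and $m,m_i\sim\hat\pi$, define

$$F(\hat\pi)=\mathbb E\Big(\gamma-\sum_{i=1}^Cm_i\Big)_+,\quad G(\pi)=\mathbb E\Big(\sum_{i=1}^Kr_i-1\Big)_+,\quad\langle\pi,\hat\pi\rangle=\mathbb E(r-m)_+ ,$$

and the potential

$$\Phi(\pi,\hat\pi)=F(\hat\pi)+\frac CKG(\pi)-C\langle\pi,\hat\pi\rangle .$$

The bracket is extended bilinearly to signed measures.

We claim that $\Phi<0$ at every fixed point $\hat\pi=U\pi$, $\pi=V\hat\pi$ with $\pi\ne\delta_0$. At a fixed point, $F(\hat\pi)=\langle\pi,\hat\pi\rangle$. Put $t=(\sum_{i=1}^Kr_i-1)_+$ and $m_i=(1-\sum_{j\ne i}r_j)_+$. Then $(r_i-m_i)_+=\min(r_i,t)$, so

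$$K\Phi=\mathbb E\Big[Ct-(C-1)\sum_{i=1}^K\min(r_i,t)\Big]. \tag{7}$$

The integrand vanishes when $t=0$. Suppose $t>0$.

- If all $r_i\le t$, the integrand equals $\sum_i r_i-C\le K\gamma-C<0$.
- If some $r_i>t$, the others sum to $1+t-r_i>t$. The sum in (7) is then at least $2t$, so the integrand is at most $(2-C)t\le0$. If all the $r_i$ are equal, the sum is $Kt$ and the integrand is strictly negative.

Let $r_*$ be the largest point in the support of $\pi$. It follows that $\Phi<0$ if $Kr_*>1$. If instead $Kr_*\le1$, then every $m\ge1-(K-1)r_*\ge1/K$. Hence

$$\gamma-\sum_{i=1}^{C-1}m_i<\frac CK-\frac{C-2}K-1+(K-1)r_*\le r_* ,$$

which forces $r_*=0$. This proves the claim.

The trivial fixed point is isolated. Indeed, a single nonzero input to (6) loses at least $1-\gamma>1/K$ per generation, and so disappears within $K$ generations. Every fixed point therefore satisfies $\Pr(r>0)\le(CK)^{2K}\Pr(r>0)^2$. Thus the nontrivial fixed points form a compact set, on which $\Phi\le-\Phi_0$ for some $\Phi_0>0$ independent of $W$.

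Now include the pinning. The law of the message sent by a root of height $k$ increases stochastically with $k$ and decreases with $n$. Its limit $\pi_k$ as $n\to\infty$ satisfies

$$\sigma_j=\frac1W\sum_{s=0}^{W-1}\pi_{j-s+1},\qquad\hat\pi_j=U\sigma_j,\qquad\hat\sigma_k=\frac1W\sum_{s=0}^{W-1}\hat\pi_{k+s},$$

with $\pi_k=V\hat\sigma_k$ for $k>0$ and $\pi_k=\delta_0$ for $k\le0$. As $k\to\infty$ these laws converge to a fixed point $(\pi_\infty,\hat\pi_\infty)$.

Write $\Delta\sigma_j=\sigma_j-\sigma_{j-1}$, and similarly for the other sequences. In the $\ell^1$ norm, $\Delta\sigma_j$ and $\Delta\hat\sigma_j$ have size at most $2/W$. Their norms have sums bounded independently of $W$, since the sequences are stochastically monotone on a fixed finite grid. Their squared norms therefore sum to $O(1/W)$.

Expanding the polynomials $G$ and $F$ around $\sigma_j$ and $\hat\sigma_k$ gives

$$G(\sigma_j)-G(\sigma_{j-1})=K\langle\Delta\sigma_j,\hat\pi_j\rangle+O(\|\Delta\sigma_j\|^2),$$

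$$F(\hat\sigma_k)-F(\hat\sigma_{k-1})\ge C\langle\pi_k,\Delta\hat\sigma_k\rangle-O(\|\Delta\hat\sigma_k\|^2).$$

The first line uses $(r+a-1)_+=(r-(1-a)_+)_++(a-1)_+$ and the fact that $\Delta\sigma_j$ has total mass zero. The second is a Taylor expansion when $k>0$. When $k\le0$, it holds because the bracket vanishes and the left side is nonnegative.

Sum over $\mathbb Z$. Both $F(\hat\sigma_k)$ and $G(\sigma_k)$ vanish for sufficiently negative $k$. Also, $\sum_k\langle\pi_k,\Delta\hat\sigma_k\rangle=\sum_j\langle\sigma_{j-1},\Delta\hat\pi_j\rangle$, and

$$\sum_j\big(\langle\sigma_{j-1},\Delta\hat\pi_j\rangle+\langle\Delta\sigma_j,\hat\pi_j\rangle\big)=\langle\pi_\infty,\hat\pi_\infty\rangle$$

by telescoping. Hence $\Phi(\pi_\infty,\hat\pi_\infty)\ge-O(1/W)$. For large $W$ this forces $\pi_\infty=\delta_0$, and so $\pi_k=\delta_0$ for every $k$. ∎

We fix this $W$ from now on. The next lemma turns the idealised balance into a decoder.

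**Lemma 3.** *Fix $D\ge1$, $n$, and shifts for which the root sends $r=0$ in the recursion truncated at depth $n$. Let $t_1-t_0\le w^6$. In the truncated tree, suppose we are given all $y_\mu$, the unpinned $z_v$ on $[t_0-w,t_0)$, and the pinned $z_v$ on $[t_0-w,t_1)$. Then the root sequence on $[t_0,t_1-w)$ can be recovered with error probability $o(1)$ as $b\to\infty$.*

*Proof.* Build a set $S$ of variables and a set $T$ of checks, starting with the root in $S$. For $v\in S$, add to $T$ every child check with $m>0$, and add the unpinned children of that check to $S$. Every neighbour of a check in $T$ is then pinned or in $S$.

Let each $\mu\in T$ give the amount $\varphi_{\mu v}=m_\mu$ to its parent $v$, and $\varphi_{\mu v}=r_v$ to each child $v\in S$. By (6),

$$\sum_v\varphi_{\mu v}=1\quad(\mu\in T),\qquad\sum_\mu\varphi_{\mu v}\ge\gamma\quad(v\in S). \tag{8}$$

Put $\delta=(\gamma-h)/(2|S|)$. Call a candidate for $z_v$ on $[t_0,t_1)$ *typical* if each substring of length $l\le w$ has probability at least $2^{-hl-\delta w}$, given the flip rates. The self-information $\iota\ge0$ of a noise bit, given its flip rate, satisfies $\mathbb E\iota\le h$ and $\mathbb E2^\iota\le2$. By Chernoff's bound and a union bound, the true sequences on $S$ are all typical with probability $1-o(1)$.

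The decoder chooses typical sequences on $S$ which, together with the supplied bits, satisfy (5) on $[t_0,t_1)$ for all $\mu\in T$. Suppose that these first differ from the truth at a position $t<t_1-w$. Within $[t,t+w)$, let the first difference at $v$ occur at $t+w-l_v$, with $l_v=0$ if there is none. Then $\max_vl_v=w$. Given the noise, the flip rates and the numbers $l_v$, typicality leaves at most $\prod_v2^{hl_v+\delta w}$ possible difference patterns in this interval.

Fix one pattern, and let $l_\mu$ be the largest $l_v$ at check $\mu$. If $l_\mu=l_v>0$, the difference at $v$ multiplied by $u_{\mu v}$ is uniform over $2^{l_\mu-1}$ strings on the interval. The pattern therefore satisfies the homogeneous check with probability at most $2^{1-l_\mu}$, independently for different checks. By (8),

$$\sum_\mu l_\mu\ge\sum_{\mu,v}\varphi_{\mu v}l_v\ge\gamma\sum_vl_v .$$

Summing over $t$, the $l_v$ and the patterns bounds the probability by $w^6(w+1)^{|S|}2^{|T|}2^{-(\gamma-h)w/2}=o(1)$. ∎

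The front must cross about $b/N$ segments, so an error $o(1)$ at each step is not enough. We need a way to correct occasional wrong hints. Let $\mathcal T_L$ be the subtree obtained by keeping one child check at each variable and stopping at depth $L$. It has fewer than $K^L$ leaves.

**Lemma 4.** *There is $L=L(C,K)$ with the following property. Fix the shifts in $\mathcal T_L$, its leaf sequences, and guesses for the leaf sequences on $[0,4N)$. Suppose that the guess is wrong for at most one leaf, whose identity is unknown. From the guesses, the labels and the $y_\mu$, the root sequence on $[N,2N)$ can be recovered with error probability $O(b^{-3})$. The same holds after any translation of the intervals.*

*Proof.* We start with three facts about division by $u$. Let $\kappa=2^wB^{N/w}$, which decays faster than any power of $1/b$. Consider sequences $d$ on $[0,3N)$ satisfying $ud=g$ on $[w,3N)$, for a given $g$. Call $d$ *live* if it does not vanish identically on $[N,2N)$. Then:

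(a) $\sum_{ud=g}B^{|d|}\le1+\kappa$.

(b) If $g$ vanishes on $[N+w,2N)$, the live solutions contribute at most $\kappa$ to this sum.

(c) Otherwise, the average of the sum over $u$ is at most $\theta=2^{1-(1-H_2(1/4))w}+B^{w/4}+\kappa$.

Both extreme coefficients of $u$ equal one, so any $w$ consecutive bits determine a solution. There are $2^w$ solutions, and any two differ in every $w$ consecutive positions. At most one solution therefore has weight below $N/w$, which proves (a). In case (b), a live solution obeys the homogeneous recurrence on $[N,2N)$. It has no $w$ consecutive zeros there, so its weight is at least $N/w$.

For (c), it suffices to show that at most $2^{H_2(1/4)w}$ of the $2^{w-1}$ polynomials $u$ admit a solution with $|d|\le w/4$. If any does, then $|g|\le w(w+1)/4$. Thus $g$ vanishes on some interval of length $w^2$ inside $[w,N)$. Fix such an interval, and let $t<2N$ be the first position after it with $g(t)=1$. These choices depend only on $g$.

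A solution with $|d|\le w/4$ has $w$ consecutive zeros inside the chosen interval. It then remains zero up to position $t-1$, and $d(t)=1$. Taking $t$ as the origin, we get $ud\equiv g\pmod{x^w}$ with $d$ invertible modulo $x^w$. The bits of $d$ on $[t,t+w)$ therefore determine $u$. They have at most $2^{H_2(1/4)w}$ possible values, which proves (c).

Write $L=L_1+L_2$. Call the variables at depth $L_2$ *middle*, and those at smaller depth *upper*. The decoder has three steps.

*First guesses.* Working from the leaves up to the middle level, solve (5) for each parent on $[0,4N)$. Use the equations at positions $[w,4N)$ and the guesses for the children, and take a solution of least weight. By (4), the true sequence is the unique lightest solution of its true equation except with probability $\kappa$. So, except with probability $O(\kappa)$, all first guesses off the path from the wrong leaf are correct.

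*A list.* Try each leaf in turn as the suspect. Let $v_0,\dots,v_{L_1}$ be the path from the middle level to this leaf, and use the first guesses off the path. Try each of the $2^{w(L_1+1)}$ values of the path variables on $[0,w)$.

Extend them one position at a time, for $w\le t<3N$, as follows. Each of the $2^w$ continuations of the leaf on $[t,t+w)$ determines continuations along the whole path through (5). Choose one with least total weight on $v_0,\dots,v_{L_1-1}$, and keep only its bits at position $t$.

Suppose the off-path guesses and all earlier path bits are correct. A continuation with a wrong bit at $t$ must differ from the truth at the leaf by an invertible polynomial $d_{L_1}$ modulo $x^w$. The other differences satisfy $u_jd_j\equiv u'_jd_{j+1}$, where $u_j,u'_j$ belong to the two edges between $v_j$ and $v_{j+1}$. They are therefore independent and uniform among the invertible polynomials modulo $x^w$. Each satisfies $\mathbb EB^{|d_j|}\le((1+B)/2)^w$. By (4), the probability of a first error at any $t$ is at most

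$$3N\,2^w\big((1+B)/2\big)^{wL_1}.$$

Since $w$ is proportional to $\ln b$, this is at most $b^{-3}$ for a suitable constant $L_1$.

Each trial gives a candidate for the vector of middle sequences on $[0,3N)$: take the first guesses and replace the entry at $v_0$. We obtain a list $\mathcal L$ of size at most $K^L2^{w(L_1+1)}$, which contains the truth except with probability $O(b^{-3})$. The list and the true middle sequences are jointly independent of the upper noise and of the labels at the checks above the middle level.

*Selection.* Among all assignments to the upper variables on $[0,3N)$ that satisfy (5) on $[w,3N)$ together with some member of $\mathcal L$, choose one of least total weight. Output its root sequence on $[N,2N)$.

Suppose $\mathcal L$ contains the truth, and fix one member. This fixes the differences from the truth at the middle level. For an upper variable $v$, let $Z_v$ be the sum of $B^{\text{weight}}$ over all difference patterns on the upper variables of its subtree that satisfy the homogeneous checks. Let $Z_v^*$ be the part of this sum in which $v$ is live. At the middle level, $Z_v=1$ and $Z_v^*\le1$.

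By (a), any product of $Z$'s over siblings is at most $2$ for large $b$. If no child of $v$ is live, the right side $g$ of the equation for $v$ vanishes on $[N+w,2N)$. Averaging over the polynomial $u$ that multiplies $v$ in this equation, (b) and (c) give

$$\mathbb EZ_v^*\le2\theta\sum_{v'\text{ child of }v}\mathbb EZ_{v'}^*+2\kappa .$$

Hence $\mathbb EZ^*_{\rm root}\le(2K\theta)^{L_2}+4\kappa$. By (4) and a union bound over $\mathcal L$, selection fails with probability at most

$$K^L2^{w(L_1+1)}\big[(2K\theta)^{L_2}+4\kappa\big].$$

Since $\theta$ decays exponentially in $w$, this is at most $b^{-3}$ for a suitable constant $L_2$. ∎

We can now prove the theorem. Apply Lemmas 1 and 4, using hints for four segments at each leaf as the guesses. Given the shifts in $\mathcal T_L$, errors at different leaves are independent. The leaf subtrees are also independent of the labels and non-leaf noise of $\mathcal T_L$. Bounding the probability of two wrong leaves gives, for every $k$,

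$$e(k)\le\Gamma\max_{|j-k|\le\ell}e(j)^2+b^{-2},\qquad\Gamma=16K^{2L},\quad\ell=LW+2. \tag{9}$$

Put $\eta=1/(4\Gamma)$. We claim that $e(k)\le\eta$ for all $k$. Otherwise, let $k_*$ be the first segment with $e(k_*)>\eta$, and put $E_i=2\Gamma\max_{k<k_*-i\ell}e(k)$. Then $E_0\le1/2$, and (9) gives $E_{i+1}\le\max(E_i^2,4\Gamma b^{-2})$. Consequently,

$$e(k_*-j)\le\tau(j)+2b^{-2}\quad(j\ge1),\qquad\tau(j)=2^{-2^{\lfloor(j-1)/\ell\rfloor}}. \tag{10}$$

The function $\tau$ decays faster than any exponential. We may therefore choose three constants, independent of $b$ and $k_*$, in the following order.

1. Choose $D\ge1$ so that $\sum_{i\ge1}(CK)^i\sum_{j\ge D+i-1}\tau(j)<\eta/4$.
2. By Lemma 2, choose $n$ so that the root sends $r>0$ with probability below $\eta/4$.
3. Choose $D'>nW$ so that $(CK)^{n+1}\tau(D'-nW)<\eta/4$.

Apply Lemma 3 with $t_0=(k_*-D'+1)N$ and $t_1=(k_*+2)N$, supplying the required bits by hints.

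At an unpinned variable we need segment $k_*-D'$ of $z_v$. Its index in $\zeta_v$ is at most $k_*-D'+nW$. At a pinned variable of depth $i$ we need segments $k_*-D',\dots,k_*+1$ of $z_v$. Since $o_v\le-D-i$, their indices in $\zeta_v$ are at most $k_*-(D+i-1)$.

There are at most $(CK)^i$ variables at depth $i$, and the total number of hints is bounded independently of $b$. By (10), some hint is wrong with probability at most $\eta/2+o(1)$. Adding the failure probabilities from Lemmas 1–3 gives $e(k_*)\le3\eta/4+o(1)$. This is a contradiction for large $b$, and the claim follows.

Taking the maximum over $k$ in (9) now gives $\max_ke(k)\le2b^{-2}$. At most $b$ segments meet $[0,b)$, so

$$P_e\le2/b. \tag{11}$$

It remains to show that $P_e$ is exactly zero. Let $\omega$ be the conditional MAP error probability of the root symbol given all observations. Put $\psi=\mathbb E\sqrt\omega$, so that $\psi\le\sqrt{2/b}$ by (11).

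Condition on the observations $\mathcal O$ in the subtrees of $\mathcal T$ below the leaves $\lambda$ of $\mathcal T_{L+1}$. The MAP estimates of the leaf symbols are then wrong independently, with probabilities $\omega_\lambda$. The $\omega_\lambda$ are themselves independent copies of $\omega$. Write

$$\alpha=\sum_\lambda\omega_\lambda,\qquad\beta=\sum_{\lambda<\lambda'}\omega_\lambda\omega_{\lambda'},\qquad\rho=1/b .$$

We compare two estimates of the root. The first, $\hat\zeta_0$, propagates the leaf estimates upwards by solving the checks of $\mathcal T_{L+1}$ in $GF(q)$. It is correct whenever all the leaf estimates are. The second, $\hat\zeta_1$, stops this propagation at depth $L$. It uses the resulting symbols as guesses, and applies Lemmas 1 and 4 to every segment of the root.

Condition further on the leaf symbols and on the labels of the last layer of checks. This fixes the errors of the guesses at depth $L$, and at most one of them is nonzero if at most one leaf estimate is wrong. The noise and labels of $\mathcal T_L$ keep their original distribution. In that case, Lemmas 1 and 4 show that $\hat\zeta_1$ is wrong with probability $O(b^{-2})\le\rho$.

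Let $\mathcal E$ be the observable event $\hat\zeta_0\ne\hat\zeta_1$. Given $\mathcal O$, we have shown that

$$\Pr(\hat\zeta_0\text{ wrong})\le\alpha,\qquad\Pr(\hat\zeta_1\text{ wrong})\le\rho+\beta,$$

$$\Pr(\mathcal E)\le\alpha+\rho,\qquad\Pr(\text{both wrong})\le\rho\alpha+\beta .$$

Now $\omega$ is at most the conditional error probability of either estimate. The Cauchy–Schwarz inequality, applied separately on $\mathcal E$ and on its complement, gives

$$\mathbb E[\sqrt\omega\mid\mathcal O]\le\sqrt{\alpha(\alpha+\rho)}+\sqrt{\rho\alpha+\beta}.$$

Using $\hat\zeta_1$ alone gives the alternative bound $\sqrt{\rho+\beta}$. Take the first bound when $\alpha\le\sqrt\rho$, and the second otherwise. In both cases,

$$\mathbb E[\sqrt\omega\mid\mathcal O]\le3\rho^{1/4}\sqrt\alpha+\sqrt\beta .$$

Averaging over $\mathcal O$, and using subadditivity of the square root and independence of the $\omega_\lambda$, we obtain

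$$\psi\le\big(3K^{L+1}b^{-1/4}+K^{2L+2}\psi\big)\,\psi . \tag{12}$$

Since $\psi\le\sqrt{2/b}$, the bracket is below one for large $b$. Hence $\psi=0$, so $P_e=0$, and the theorem is proved. ∎

In summary, the gap between the BP threshold of regular $GF(2^b)$ codes and Shannon's limit can be made arbitrarily small through the label distribution, provided that $b$ is large and the defining polynomial is dense. This holds for all $2\le C<K$ and simultaneously for all BMS channels. In particular, the contrast between $C=2$ and $C\ge3$ found in [4] disappears in this limit once the labels are chosen appropriately. The construction relies on a slight bias in the unreduced syndrome bits, which lets the receiver recover the multiple of $f$ discarded in each check. The recovered bits terminate the coupled chain without adding a row to the parity check matrix.

Several questions remain. We have not estimated $b_0$, and the proof needs it to be enormous, while BP over $GF(q)$ costs of order $q\log q$ operations per edge and iteration. It would be useful to know the smallest gap attainable at a given $q$. The theorem also does not cover the trinomials and pentanomials commonly used to define large fields, since they violate (2). Whether some other label distribution approaches capacity for them is open.
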